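# Optimal disturbance discretization for certified stochastic control of constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Model Predictive Control (MPC) can certify its cost by replacing the disturbance with a finite distribution that dominates it in convex order. We determine how many points this distribution needs if it must also be dominated by the disturbance dilated by $1+\varepsilon$, where $0<\varepsilon\le1$. For the uniform distribution on any convex body in $\mathbb R^n$ with centroid zero, the answer lies between $(c/\varepsilon)^{n/2}$ and $(C/\varepsilon)^{n/2}$, with universal constants. The order $\varepsilon^{-n/2}$ persists, with distribution-dependent constants, for bounded zero-mean densities on a convex body that decay at most polynomially at its boundary. For arbitrary bounded zero-mean distributions, $O(\varepsilon^{-(n+1)/2})$ points suffice, and this exponent cannot be lowered. One discretization serves all linear systems with i.i.d. additive disturbances, nonnegative convex costs, closed convex state constraints and compact convex input constraints. With the discretized value function as terminal cost, one-step MPC costs at most the optimum under the dilated disturbance, and satisfies the constraints robustly whenever that optimum is finite. The construction is explicit for uniform distributions on boxes and is an existence proof in general.

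**Index Terms.** Convex order, optimal control, predictive control, quantization.

## I. Introduction

We study how to discretize the disturbance in the problem

$$
\begin{aligned}
Q_p^\star(x_S)=\min_{\pi}\ &\mathbb E\sum_{k=0}^\infty\alpha^k\ell(x_k,u_k)\\
\text{s.t. }\ &x_{k+1}=Ax_k+Bu_k+Ew_k,\quad x_0=x_S,\\
&x_k\in\mathcal X,\quad u_k\in\mathcal U .
\end{aligned}\tag{1}
$$

The disturbances $w_k\in\mathbb R^n$ are independent and identically distributed (i.i.d.) with bounded distribution $p$, and $\alpha\in(0,1]$.

Joa and Borrelli [1] approximate the undiscounted problem by a one-step MPC with a learned convex terminal cost. They replace $p$ by $M$ weighted points that overestimate the expectation of every convex function. This makes the terminal cost a certificate for the true system. The device goes back to the Edmundson–Madansky bound [2] and its barycentric refinements [3], and was used for MPC in [4].

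The price of this certificate has been known only in part. In [1] the optimality gap is bounded by $cTL^\infty\delta$. Here $T$ is an assumed deterministic completion time, $L^\infty$ is a Lipschitz constant, and $c$ depends on an assumed interior margin. The mesh size $\delta$ is at least of order $M^{-1/n}$. Dual quantization [5] optimizes the same kind of rounding and gives additive errors of order $M^{-2/n}$ for functions with Lipschitz gradient. The same order holds for integrating bounded convex functions on a cube [6]. Such additive errors accumulate along the horizon, and they do not cover the infinite values created by state constraints.

We measure the error in the disturbance instead. We ask for a finite distribution $\nu$ with

$$p\preceq\nu\preceq(1+\varepsilon)\cdot p,\tag{2}$$

where $\preceq$ is the convex order and $\lambda\cdot p$ is the law of $\lambda w$. Relation (2) passes through the Bellman recursion without loss. Let $M(p,\varepsilon)$ be the least number of atoms of such a $\nu$.

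Approximating only the support is a classical problem [7]. Every convex body with centroid zero is within a factor $1+\varepsilon$ of a polytope with $C^n\varepsilon^{-(n-1)/2}$ vertices [8]; see also [9]. Table I places our results next to this one.

**Table I. Points needed for accuracy $1+\varepsilon$**

| Object | Exponent of $1/\varepsilon$ | Constant | Source |
|---|---|---|---|
| Convex body | $(n-1)/2$ | $C^n$ | [7], [8] |
| Uniform law on a convex body | $n/2$ | $c^n$ to $C^n$ | Theorem 1(i) |
| Bounded density, polynomial decay | $n/2$ | depends on $p$ | Theorem 1(ii) |
| Bounded law, worst case | $(n+1)/2$ | depends on $p$ | Theorem 1(iii) |

The contributions are as follows.

- We prove the last three rows of Table I, with lower bounds that match the exponents. In the uniform case the constants depend neither on the dimension nor on the shape or number of vertices of the support.
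- We deduce an optimality gap $O(M^{-2/n})$ for the one-step MPC under polynomial decay. It assumes that the optimal cost stays finite under some fixed dilation and that the terminal cost is the discretized value function. No completion time or Lipschitz constant appears.
- For bounded densities, we show that no $M$-point discretization that certifies all problems (1) overestimates their values by a smaller order.

The proof borrows three ideas from polytope approximation: symmetric (Macbeath) regions and their volume products [9], counting through the map that adds a normal to a point [7], [8], and Vapnik–Chervonenkis (VC) sampling [10]. The main new step turns approximations adapted to single convex functions into one discretization for all of them.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is volume, and $\omega_n$ is the volume of the unit ball. $\mathcal K^\circ$ is the polar of $\mathcal K$, and "symmetric" means symmetric about the origin. We write $\mu\preceq\nu$ if $\int f\,d\mu\le\int f\,d\nu$ for all convex $f:\mathbb R^n\to\mathbb R$. The class $\mathcal C$ consists of the finite convex $f\ge0$ with $f(0)=0$. For zero-mean laws it suffices to test $f\in\mathcal C$. Such $f$ satisfy

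$$\lambda f(z)\le f(\lambda z),\qquad\lambda\ge1.\tag{3}$$

## II. Problem setup

### A. Disturbance and constraints

**Assumption 1** (Bounded disturbance). The law $p$ has mean zero. The convex hull $\mathcal W$ of its support is compact with nonempty interior.

The next condition is used only where stated.

**Assumption 2** (Polynomial decay). There are $c_0,\beta>0$ such that, for $0<t\le1$, every closed halfspace meeting $(1-t)\mathcal W$ has probability at least $c_0t^\beta$.

It holds whenever the density is bounded below by a multiple of a power of the distance to $\partial\mathcal W$. Uniform and truncated Gaussian laws are examples.

**Assumption 3** (Convex problem). $\mathcal X$ is closed and convex, $\mathcal U$ is nonempty, compact and convex, and $\ell$ is finite, nonnegative and convex.

### B. Optimal control problem

The constraints in (1) are imposed almost surely, and infeasibility has cost $+\infty$. For a lower semicontinuous (l.s.c.) convex $Q$ with values in $[0,\infty]$, let

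$$\mathcal T_pQ(x)=\min_{u\in\mathcal U}\big\{\ell(x,u)+\alpha\,\mathbb E\,Q(Ax+Bu+Ew)\big\}$$

for $x\in\mathcal X$, and $\mathcal T_pQ(x)=\infty$ otherwise. The operator preserves this class of functions and has a Borel minimizer. The iterates $\mathcal T_p^k0$ increase to $Q_p^\star$, which is a fixed point [11, Chs. 7 and 9].

## III. Approach

### A. Solution approach

Let $\nu$ have atoms $\tilde w_m$ with weights $\nu_m>0$. The one-step MPC with terminal cost $Q$ is

$$\pi(x)\in\arg\min_{u\in\mathcal U}\ \ell(x,u)+\alpha\sum_{m=1}^M\nu_mQ(Ax+Bu+E\tilde w_m).\tag{4}$$

The main result gives the size of this sum.

**Theorem 1.** Let Assumption 1 hold and $0<\varepsilon\le1$.

1. If $p$ is uniform on $\mathcal W$, then, with universal constants $c,C>0$,
$$(c/\varepsilon)^{n/2}\le M(p,\varepsilon)\le(C/\varepsilon)^{n/2}.$$
2. Under Assumption 2, $M(p,\varepsilon)\le C_p\varepsilon^{-n/2}$. If $p$ has a bounded density, $M(p,\varepsilon)\ge c_p\varepsilon^{-n/2}$.
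3. In all cases, $M(p,\varepsilon)\le C_p\varepsilon^{-(n+1)/2}$. For every $n$ and $\kappa>0$, some $p$ satisfies $M(p,\varepsilon)\ge\varepsilon^{-(n+1)/2+\kappa}$ for all small $\varepsilon$.

We refer to the three parts as (i), (ii) and (iii). There are two obstacles to the upper bounds.

(C1) Convex functions can have kinks and can range over many orders of magnitude.

(C2) Each function calls for different points, and these point sets cannot simply be pooled.

Section IV-A treats (C1) by surrounding each point with a symmetric body on which the dilation pays for the Jensen gap. Sections IV-B and IV-C treat (C2) by a minimax argument followed by sampling.

### B. Preliminaries

We use the following results. Their constants are universal.

- **(T1)** A symmetric convex body satisfies $|\mathcal K||\mathcal K^\circ|\ge c^n\omega_n^2$ (Bourgain–Milman). Any convex body satisfies $|\mathcal G-\mathcal G|\le4^n|\mathcal G|$ (Rogers–Shephard) [12].
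- **(T2)** After a linear change of coordinates, a symmetric convex body and its polar are each covered by $C^n$ unit balls (Milman) [12].
- **(T3)** A closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum) [12].
- **(T4)** Intersections of $k$ halfspaces have VC dimension $O(nk\log 2k)$. For a class of VC dimension $d$, a sample of size $Cd/\eta^2$ estimates all probabilities within $\eta$, with probability at least $1/2$ [13], [14].
- **(T5)** The covariance $\Sigma$ of the uniform law on a convex body $\mathcal W$ satisfies $\det\Sigma\le C^n|\mathcal W|^2$ (Klartag–Lehec) [15].

The distribution enters through two conditions with parameters $a\ge2$ and $b\ge1$. Each is required for all $f\in\mathcal C$ with $\mathbb Ef(w)=1/a$.

- **(R1)** $f\le1$ on some symmetric convex body $\mathcal K\subset\mathcal W$ with $|\mathcal K|\ge2^{-bn}|\mathcal W|$.
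- **(R2)** $f\le(2/t)^{bn}$ on $(1-t)\mathcal W$, for $0<t\le1$.

**Proposition 1.** Let Assumption 1 hold. Then (R1) holds for some $a,b$, and $M(p,\varepsilon)\le(C_p/\varepsilon)^n$ for $0<\varepsilon\le1$. Under Assumption 2, both conditions hold for some $a,b$. For uniform $p$, both hold with $a=10$ and $b=6$.

*Proof.* See Appendix A. ∎

## IV. Constructing the discretization

In Sections IV-A to IV-C, condition (R1) holds, and $c,C$ denote positive constants that depend only on $a,b$ and may change between lines. We set

$$F(\varepsilon)=\begin{cases}(C/\varepsilon)^{n/2}&\text{if (R2) also holds},\\ C^{n^2}\varepsilon^{-(n+1)/2}&\text{otherwise}.\end{cases}$$

Fix $0<\varepsilon\le1/4$ and a finitely supported law $p_0\preceq(1-2\varepsilon)\cdot p$. Its atoms $v$ lie in $(1-2\varepsilon)\mathcal W$.

### A. A single convex function

**Proposition 2.** Let $f\in\mathcal C$ and $\mathbb Ef(w)=1/a$. There are symmetric convex bodies $\mathcal S_v$ with $v+\mathcal S_v\subset\mathcal W$, and a function $q\ge0$ on $\mathcal W$, such that

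$$\sum_vp_0(v)\frac1{|\mathcal S_v|}\int_{v+\mathcal S_v}f\le\mathbb Ef((1+a\varepsilon)w),\tag{5}$$

$$q\ge1/|\mathcal S_v|\ \text{ on }v+\mathcal S_v,\qquad\int q\le F(\varepsilon).\tag{6}$$

*Proof.* **Step 1: the bodies.** Define

$$s(g)=1+\max_{z\in\mathcal W}\big(\langle g,z\rangle-f(z)\big),\qquad D(z,g)=f(z)-\langle g,z\rangle+s(g)-1,$$

and set $D(z,g)=\infty$ for $z\notin\mathcal W$. Then $s\ge1$ and $D\ge0$. For $z\in\mathcal W$ and $g\in\partial f(z)$ we have $D(z,g)=0$. By (R1), $g\in s(g)\mathcal K^\circ$.

For an atom $v$, put

$$h=\max_g\big(\varepsilon s(g)-D(v,g)\big)=(1-\varepsilon)f\Big(\frac v{1-\varepsilon}\Big)-f(v)+\varepsilon.\tag{7}$$

The maximum is attained at a subgradient at $v/(1-\varepsilon)$. Taking a subgradient at $v$ shows that $h\ge\varepsilon$. Let

$$\mathcal S_v=\{d:\ v\pm d\in\mathcal W,\ f(v+d)+f(v-d)\le2f(v)+2h\},$$
$$\mathcal G_v=\{g:\ D(v,g)\le h\}.$$

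By symmetry, the average of $f$ over $v+\mathcal S_v$ is at most $f(v)+h$. By (7) and the assumption on $p_0$, the left side of (5) is at most

$$(1-\varepsilon)\mathbb Ef(w)+\varepsilon\le(1+a\varepsilon)\mathbb Ef(w).$$

Now (3) gives (5).

**Step 2: a volume product.** Fix $g_1\in\partial f(v)$. The support function of the $h$-subdifferential $\mathcal G_v$ satisfies [16, Sec. 23]

$$\max_{g\in\mathcal G_v}\langle g-g_1,d\rangle=\inf_{t>0}\frac{D(v+td,g_1)+h}{t}.$$

If $d\notin\mathcal S_v$, one of $D(v\pm d,g_1)$ exceeds $h$. For that sign the infimum is at least $h$. This is immediate for $t\le1$ and follows from convexity for $t\ge1$. Thus $\mathcal G_v$ has width at least $h$ along every $d\notin\mathcal S_v$, which gives $h\mathcal S_v^\circ\subset\mathcal G_v-\mathcal G_v$. By (T1),

$$|\mathcal S_v||\mathcal G_v|\ge c^nh^n\omega_n^2.\tag{8}$$

**Step 3: levels.** On $\mathcal G_v$, (7) gives $\varepsilon s\le2h$. We find a large subset on which $\varepsilon s\ge h/4$.

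The function $\sigma(g)=s(g)-D(v,g)$ is affine. It satisfies $\sigma(g_1)\ge1$, and $\sigma\ge-h$ on $\mathcal G_v$. Let $g_0$ attain (7) and write $D_0=D(v,g_0)$. Then $\varepsilon\sigma(g_0)=h+(1-\varepsilon)D_0$. Hence

$$g_2=g_1+\frac h{h+D_0}(g_0-g_1)$$

belongs to $\mathcal G_v$, and $\varepsilon\sigma(g_2)\ge(1-\varepsilon)h$. On $\mathcal G_v'=(\mathcal G_v+g_2)/2\subset\mathcal G_v$ we obtain

$$\varepsilon s\ge\varepsilon\sigma\ge(1-2\varepsilon)h/2\ge h/4.$$

Say that $v$ has level $i\ge0$ if $S\le h/\varepsilon<2S$, where $S=2^i$. Let $\mathcal N_i$ be the union of the sets $(v+\mathcal S_v)\times\mathcal G_v'$ over the atoms of level $i$.

For $d\in\mathcal S_v$ and $g\in\mathcal G_v$, we have $D(v+d,g)+D(v-d,g)\le4h$. Therefore every $(z,g)\in\mathcal N_i$ satisfies

$$S/4\le s(g)\le4S,\qquad D(z,g)\le8\varepsilon S.\tag{9}$$

Two pairs in $\mathcal N_i$ consequently satisfy

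$$
\begin{aligned}
\langle g-g',z-z'\rangle&=D(z,g')+D(z',g)-D(z,g)-D(z',g')\\
&\ge-16\varepsilon S.
\end{aligned}\tag{10}
$$

Define

$$q_i(z)=\frac{C^n}{(\varepsilon S)^n\omega_n^2}\,\big|\{g:(z,g)\in\mathcal N_i\}\big|,\qquad q=\max_iq_i.$$

By (8) and $|\mathcal G_v'|=2^{-n}|\mathcal G_v|$, the first part of (6) holds.

**Step 4: integrating $q$.** The integral is invariant under linear changes of coordinates, so we apply (T2) to $\mathcal K$. By (R1) and a packing argument, $\mathcal W$ is covered by $3^n2^{bn}$ translates of $\mathcal K$. Thus $\mathcal W$ and $\mathcal K^\circ$ are each covered by $C^n$ unit balls. Being convex and containing zero, both lie in a ball of radius $R\le C^n$ about zero, where $R\ge1$.

We give three estimates. Each uses a measure-preserving substitution that shifts $z$ by a function of $g$.

*(a) Every level.* Put $y=z+g/S\in\mathcal W+4\mathcal K^\circ$. This set has volume at most $C^n\omega_n$. For two pairs with the same $y$, (10) gives $\|g-g'\|\le4\sqrt\varepsilon S$. By Fubini's theorem, $|\mathcal N_i|\le C^n\omega_n^2\varepsilon^{n/2}S^n$. Hence

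$$\int q_i\le(C/\varepsilon)^{n/2}.\tag{11}$$

For $i\ge3$, (9) and $s(g)\le1+R\|g\|$ give

$$S/(8R)\le\|g\|\le4RS.\tag{12}$$

We write $\hat g=g/\|g\|$.

*(b) All levels $i\ge3$ together.* Take $(z,g)\in\mathcal N_i$ and $(z',g')\in\mathcal N_{i'}$, labeled so that $f(z')\le f(z)$. Then

$$\langle g,z'-z\rangle\le f(z')-f(z)+D(z,g)\le64R\varepsilon\|g\|.$$

If $z+\hat g=z'+\hat g'$, this reads $\frac12\|\hat g-\hat g'\|^2\le64R\varepsilon$. The points $z+\hat g$ lie in a ball of radius $R+1$. So the set of all pairs $(z,\hat g)$ has measure at most $C^{n^2}\varepsilon^{(n-1)/2}$, with surface measure on the sphere.

By (12), $\max_{i\ge3}q_i(z)$ is at most $C^{n^2}\varepsilon^{-n}$ times the measure of the directions paired with $z$. Together with (11) for $i\le2$, this gives

$$\int q\le C^{n^2}\varepsilon^{-(n+1)/2}.$$

*(c) High levels under (R2).* Suppose that an atom $v$ has level $i$, and put $\tau=S^{-1/(bn+1)}$. Since $v/(1-\varepsilon)\in(1-\varepsilon)\mathcal W$, (7) and (R2) give $S\le(2/\varepsilon)^{bn+1}$. That is, $\varepsilon\le2\tau$.

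With $t=\tau/2$, the subgradient inequality and $s(g_1)\le h/\varepsilon<2S$ give

$$f(v)\le f((1-t)v)+t\langle g_1,v\rangle\le4^{bn}\tau S+t\big(f(v)+2S\big).$$

Thus $f(v)\le C^n\tau S$. On $v+\mathcal S_v$ we have $f\le2f(v)+2h$. It follows that every pair in $\mathcal N_i$ has its point $z$ in one convex set

$$\mathcal L=\{z\in\mathcal W:\ f(z)\le C^n\tau S\}.$$

For $z'\in\mathcal L$ we have $\langle g,z'-z\rangle\le f(z')+8\varepsilon S$. By (12), $\langle\hat g,z'-z\rangle\le C^n\tau$.

Now put $y=z+\hat g+\tau g/S$. The last inequality and $z\in\mathcal L$ show that

$$|\operatorname{dist}(y,\mathcal L)-1|\le C^n\tau.$$

Let $i\ge i_0=\lceil C_1n^3\rceil$, where $C_1$ is large, so that $C^n\tau\le1/2$. The parallel bodies of $\mathcal L$ involved here have surface area at most that of a ball of radius $R+2$. Hence $y$ ranges over a set of volume at most $C^{n^2}\tau$.

For two pairs with the same $y$, (10) becomes

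$$\frac{\|g\|+\|g'\|}2\|\hat g-\hat g'\|^2+\frac\tau S\|g-g'\|^2\le16\varepsilon S.$$

So the directions lie in a cap of radius $C\sqrt{R\varepsilon}$, and the lengths lie in an interval of length $CS\sqrt{\varepsilon/\tau}$. By (12), each fiber has volume at most $C^{n^2}S^n\varepsilon^{n/2}\tau^{-1/2}$. Therefore

$$\int q_i\le C^{n^2}\varepsilon^{-n/2}\,2^{-i/(2bn+2)}.$$

For large $C_1$, the sum over $i\ge i_0$ is at most $\varepsilon^{-n/2}$. Applying (11) to the first $i_0$ levels gives $\int q\le(C/\varepsilon)^{n/2}$. ∎

### B. All convex functions

We write $v+\mu$ for the translate of a law $\mu$ by $v$.

**Proposition 3.** There are symmetric laws $\mu_v$ and a measure $q$ on $\mathcal W$ of mass at most $20^nF(\varepsilon)$ such that $v+\mu_v\le q$ for every $v$, and

$$\sum_vp_0(v)\,(v+20\cdot\mu_v)\preceq(1+a\varepsilon)\cdot p.\tag{13}$$

*Proof.* Consider all tuples $((\mu_v)_v,q)$ with the stated symmetry, mass bound and inequalities, and with $v+20\cdot\mu_v$ supported on $\mathcal W$. They form a convex, weakly compact set.

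For $f\in\mathcal C$, let $\Psi$ be the integral of $f$ under the left side of (13) minus its integral under the right side. It is continuous and affine in the tuple, and linear in $f$.

If $\mathbb Ef(w)>0$, rescale $f$ and apply Proposition 2, taking $\mu_v$ uniform on $\mathcal S_v/20$. This gives a tuple with $\Psi\le0$. If $\mathbb Ef(w)=0$, then $f=0$ on $\mathcal W$ and any tuple works.

The minimax theorem [17] yields one tuple with $\Psi\le0$ for all $f\in\mathcal C$. Both sides of (13) have mean zero, so (13) follows. ∎

### C. Sampling

The laws $\mu_v$ may now have any shape. The next result needs only their symmetry.

**Proposition 4.** There is an integer $N_0\le C^n$ with the following property. Draw $N_0$ independent points from a compactly supported symmetric law $\mu$ on $\mathbb R^n$. With probability at least $1/2$, the sample supports a zero-mean law $\mu'\preceq20\cdot\mu$.

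*Proof.* See Appendix B. ∎

*Proof of the upper bounds in Theorem 1.* Let $p_0$ have $M_0$ atoms, and draw a Poisson process with intensity $4N_0q$.

For each $v$, this process can be thinned to intensity $4N_0(v+\mu_v)$. The thinned process has at least $N_0$ points with probability at least $1/2$. By Proposition 4, with probability at least $1/4$ the process supports a law $\nu_v$ with mean $v$ and

$$\nu_v\preceq v+20\cdot\mu_v.$$

Superpose $5n$ independent copies of the process. Each $v$ then fails with probability at most $(3/4)^{5n}\le4^{-n}$. For a failed $v$, take $\nu_v$ to be the point mass at $v$.

By Jensen's inequality and (13), the mixture $\nu=\sum_vp_0(v)\nu_v$ satisfies

$$p_0\preceq\nu\preceq(1+a\varepsilon)\cdot p.$$

Its expected number of atoms is at most $C^nF(\varepsilon)+4^{-n}M_0$, so some outcome achieves this bound.

Given $0<\delta\le1$, let $p_1$ attain $M(p,\delta/2)$. Set

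$$\varepsilon=\frac\delta{12a},\qquad\lambda=\frac{1+\delta/2}{1-2\varepsilon},\qquad p_0=\lambda^{-1}\cdot p_1.$$

Then $p_0\preceq(1-2\varepsilon)\cdot p$ and $\lambda(1+a\varepsilon)\le1+\delta$. Thus $p\preceq\lambda\cdot\nu\preceq(1+\delta)\cdot p$, and

$$M(p,\delta)\le C^nF\big(\delta/(12a)\big)+4^{-n}M(p,\delta/2).\tag{14}$$

Iterate (14). The remainder $4^{-nj}M(p,\delta/2^j)$ tends to zero by Proposition 1. Since $F(\varepsilon/2)\le2^nF(\varepsilon)$, the other terms sum to at most twice the first. Proposition 1 supplies $a,b$ in each of the three cases, and they are universal in case (i). ∎

### D. Lower bounds

**Proposition 5.** Let Assumption 1 hold, and let $p$ have a bounded density and covariance $\Sigma$. If $p\preceq\nu$ and $\nu$ has $M$ atoms and covariance $\Sigma_\nu$, then

$$\tfrac1n\operatorname{tr}(\Sigma^{-1}\Sigma_\nu)\ge1+c_pM^{-2/n}.\tag{15}$$

For uniform $p$, the constant $c_p>0$ is universal.

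*Proof.* This is the classical entropy bound for quantization. By Strassen's theorem [18], there is $\tilde w\sim\nu$ with $\mathbb E[\tilde w\mid w]=w$. The covariance of $w-\tilde w$ is $\Sigma_\nu-\Sigma$. With $H$ denoting differential entropy and $I$ mutual information,

$$
\begin{aligned}
\log M\ge I(w;\tilde w)&\ge H(w)-H(w-\tilde w)\\
&\ge H(w)-\tfrac12\log\big((2\pi e)^n\det(\Sigma_\nu-\Sigma)\big).
\end{aligned}
$$

The arithmetic–geometric mean inequality gives (15) with

$$c_p=\frac{e^{2H(w)/n}}{2\pi e\,(\det\Sigma)^{1/n}}.$$

For uniform $p$, we have $e^{H(w)}=|\mathcal W|$, and (T5) applies. ∎

Under (2), the left side of (15) is at most $(1+\varepsilon)^2\le1+3\varepsilon$. This proves the lower bounds in (i) and (ii). Appendix C proves the lower bound in (iii) and completes Theorem 1.

## V. Controller properties

### A. Feasibility and convergence

The first result is the standard certificate argument of [1], [4].

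**Theorem 2.** Let Assumptions 1 and 3 hold, and let $p\preceq\nu$ with $\nu$ finitely supported. Let $Q\ge0$ be l.s.c. and convex, with $\mathcal T_\nu Q\le Q$ and $Q(x_S)<\infty$. Then the MPC (4) satisfies the constraints for every disturbance sequence in $\mathcal W$. Its expected cost $J$ under $p$ is at most $Q(x_S)$. If $\alpha=1$, then $\ell(x_k,u_k)\to0$ almost surely.

*Proof.* If $Q(x)<\infty$, then $x\in\mathcal X$, and $Q$ is finite at the successor for every atom. The convex hull of the atoms contains $\mathcal W$, because $p\preceq\nu$. By convexity, $Q$ is finite at every possible successor.

An l.s.c. convex function is an increasing limit of finite convex functions, so the convex order applies to $Q$. Hence

$$\ell(x,\pi(x))+\alpha\,\mathbb E\,Q(Ax+B\pi(x)+Ew)\le Q(x).$$

Iteration gives $J\le Q(x_S)$. For $\alpha=1$, the stage costs are therefore summable almost surely. ∎

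### B. Optimality

**Theorem 3.** Let Assumptions 1 and 3 hold, and suppose that $Q^\star_{(1+\gamma)\cdot p}(x_S)<\infty$ for some $\gamma\in(0,1]$. Let a finitely supported $\nu$ satisfy (2) with $\varepsilon\le\gamma$, and use $Q=Q_\nu^\star$ in (4). Then, at $x_S$,

$$Q_p^\star\le J\le Q_\nu^\star\le Q^\star_{(1+\varepsilon)\cdot p}\le Q_p^\star+\frac\varepsilon\gamma\big(Q^\star_{(1+\gamma)\cdot p}-Q_p^\star\big).\tag{16}$$

With at most $M$ atoms, chosen from $p$ alone, the following values are available whenever they are at most $\gamma$:

- $\varepsilon=CM^{-2/n}$ for uniform $p$, with $C$ universal;
- $\varepsilon=C_pM^{-2/n}$ under Assumption 2;
- $\varepsilon=C_pM^{-2/(n+1)}$ in general.

*Proof.* By (2), $\mathcal T_\nu\le\mathcal T_{(1+\varepsilon)\cdot p}$ on nonnegative l.s.c. convex functions. Value iteration gives the third inequality. Theorem 2 then gives the first two.

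By induction, $(\mathcal T_{\lambda\cdot p}^k0)(x)$ is jointly convex in $(x,\lambda)$. So is its limit, which gives the last inequality. The rates follow from Theorem 1. ∎

**Theorem 4.** Let Assumption 1 hold, and let $p$ have a bounded density. Suppose that an $M$-point law $\nu$ satisfies $Q_\nu^\star\ge Q_p^\star$ for every problem (1) obeying Assumption 3. Then some such problem, with quadratic cost, has

$$Q_\nu^\star(x_S)\ge(1+c_pM^{-2/n})\,Q_p^\star(x_S)>0.$$

*Proof.* Take $A=B=0$, $E=I$, $\mathcal X=\mathbb R^n$, $x_S=0$, $\alpha=1/2$, and a cost depending only on the state. Then $Q_p^\star(0)=\ell(0)+\mathbb E\ell(w)$. Varying $\ell$ shows that $p\preceq\nu$. Now take $\ell(x)=x^\top\Sigma^{-1}x$ and apply (15). ∎

**Remark 1.** For $\alpha=1$, the margin $\gamma$ is a real restriction. It can fail when the zero-cost target is a minimal robust invariant set for $\mathcal W$, as in the example of [1].

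**Remark 2.** Theorem 4 concerns the certified value, not the realized closed-loop cost. Theorem 3 counts disturbance points. It does not bound the data needed to represent $Q_\nu^\star$, and Section IV does not give an efficient algorithm for finding $\nu$.

## VI. Example

For boxes, the optimal order is attained explicitly. Let $p$ be uniform on $[-1,1]$. Round $w$ without bias to the two adjacent nodes among $t_j=\cos(j\pi/k)$, $0\le j\le k$, and call the resulting law $\nu$. Then $p\preceq\nu$.

On $[-1,1]$, the function $t\mapsto\int(z-t)_+\,d\nu$ is the piecewise linear interpolant of $(1-t)^2/4$. Put $\phi=\pi/(2k)$. Between the nodes $\cos(\theta\pm\phi)$, four times the interpolation error equals

$$\sin^2\phi\,(1-t^2)-(\cos\theta-t\cos\phi)^2.$$

Dilating $p$ by $\lambda\ge1$ raises $(1-t)^2/4$ by $(\lambda-1)(1-t^2/\lambda)/4$. The functions $(z-t)_+$ determine the convex order of zero-mean laws on the line. Hence (2) holds with $\varepsilon=\sin^2\phi$.

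Convex order is preserved by products, so the same $\varepsilon$ is achieved on a box with $(k+1)^n$ points.

The example in [1] uses a square and $M=100$. For that distribution and budget, this rule gives $\varepsilon<0.031$. Proposition 5 shows that no choice of 100 points gives $\varepsilon<0.0035$.

## VII. Conclusion

We determined the number of points needed to bracket a bounded disturbance in convex order. The exponent is $n/2$ for bounded densities with polynomial boundary decay, and $(n+1)/2$ in the worst case. For uniform laws on convex bodies, the bounds match up to a universal factor in $\varepsilon$. Given a disturbance margin and the discretized value function, they yield optimality gaps for certified one-step MPC over an infinite horizon. An efficient construction for general supports remains open.

## Appendix

### A. Proof of Proposition 1

We use one observation repeatedly. A convex $f\ge0$ is at least $f(z)$ on some closed halfspace containing $z$. If all such halfspaces have probability at least $d$, then $f(z)\le\mathbb Ef(w)/d$.

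*General $p$.* Zero is interior to $\mathcal W$. By compactness of the sphere, halfspaces meeting a small ball about zero have probability bounded below. The observation and (3) give $\rho>0$ such that the ball of radius $\rho$ lies in $\mathcal W$, and every $f\in\mathcal C$ is at most $\mathbb Ef(w)$ on it. This proves (R1). Under Assumption 2, the observation also proves (R2) for large $a,b$.

Round $w$ without bias to a grid point $\tilde w$ with $\|\tilde w-w\|\le\varepsilon\rho/2$. This uses at most $(C_p/\varepsilon)^n$ points, and the law of $\tilde w$ dominates $p$. For $f\in\mathcal C$,

$$f(\tilde w)\le\frac{f((1+\varepsilon)w)}{1+\varepsilon}+\frac\varepsilon{1+\varepsilon}f\Big(\frac{1+\varepsilon}\varepsilon(\tilde w-w)\Big).$$

The last argument has norm at most $\rho$. Hence $\mathbb Ef(\tilde w)\le\mathbb Ef((1+\varepsilon)w)$.

*Uniform $p$.* If $z\in(1-t)\mathcal W$, then $z+t\mathcal W$ lies in $\mathcal W$ and has centroid $z$. By (T3), every halfspace containing $z$ has probability at least $t^n/e$. This proves (R2).

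For (R1), let $\mathbb Ef(w)=1/10$ and $\mathcal L=\mathcal W\cap\{f\le1\}$. Then $|\mathcal L|\ge0.9|\mathcal W|$. A closed halfspace through zero contains at least a fraction $1/e-0.1>1/4$ of $\mathcal L$. The sum of two independent uniform points of $\mathcal L$ therefore lies in it with probability at least $1/16$.

This sum has the continuous log-concave density

$$\psi(y)=|\mathcal L\cap(y-\mathcal L)|/|\mathcal L|^2.$$

The open convex set $\{\psi>\psi(0)\}$ misses a closed halfspace through zero. Thus $1/16\le\psi(0)|2\mathcal L|$. So $\mathcal K=\mathcal L\cap(-\mathcal L)$ has volume at least $2^{-n-4}|\mathcal L|\ge2^{-6n}|\mathcal W|$. ∎

### B. Proof of Proposition 4

We start with a standard net argument. Every bounded symmetric set $\Theta\subset\mathbb R^n$ has a subset $\Theta'$ of at most $5^n$ points such that

$$\Theta^\circ\subset\{z:|\langle\theta,z\rangle|\le1\ \ \forall\theta\in\Theta'\}\subset2\Theta^\circ.\tag{17}$$

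Indeed, take a maximal $1/2$-separated subset in the norm on $\operatorname{span}\Theta$ whose unit ball is the closed convex hull of $\Theta$.

*A central region.* Let $\eta=5^{-n}/20$, and set

$$\Theta=\{\theta:\mu(|\langle\theta,z\rangle|>1)\le\eta\},\qquad\mathcal B=\Theta^\circ.$$

Apply (17) to bounded truncations of $\Theta$. A union bound and a decreasing limit give $\mu(2\mathcal B)\ge0.95$.

Every even $f\in\mathcal C$ satisfies

$$f\le\eta^{-1}\int f\,d\mu\quad\text{on }\mathcal B.\tag{18}$$

To see this, let $z\in\mathcal B$ and $0<t<f(z)$. By separation, some $\theta$ satisfies $\langle\theta,z\rangle>1$ and $|\langle\theta,\cdot\rangle|\le1$ on $\{f\le t\}$. Then $\theta\notin\Theta$, so $\mu(f>t)>\eta$. Markov's inequality gives (18).

*The sample.* Let $\hat\mu$ be the empirical law. By (T4), $N_0\le C^n$ points ensure, with probability at least $1/2$, that $\hat\mu$ is within $\eta$ of $\mu$ on $2\mathcal B$ and on every intersection of at most $2\cdot5^n$ closed halfspaces. Fix such a sample.

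Consider the probability measures $\mu'\le\frac52\hat\mu$ supported on $2\mathcal B$. Every closed halfspace through zero meets $2\mathcal B$ in empirical mass at least $0.49-0.06>0.4$, so it supports one of these measures. Their means form a compact convex set that cannot be strictly separated from zero. We may therefore choose $\mu'$ with mean zero.

*The comparison.* Let $f\in\mathcal C$ be even, and put $m=\int f\,d\mu$. For $t>0$, apply (17) to the polar of $\{f\le t\}$. This gives an intersection of at most $2\cdot5^n$ halfspaces between $\{f\le t\}$ and $2\{f\le t\}$. Hence

$$\hat\mu\big(f(z/2)>t\big)\le\mu(f>t)+\eta.$$

By (18), $f(z/2)\le m/\eta$ on the support of $\mu'$. Thus

$$\int f(z/2)\,d\mu'\le\frac52\int_0^{m/\eta}\big(\mu(f>t)+\eta\big)\,dt\le5m.$$

For general $f\in\mathcal C$, apply this to $f(z)+f(-z)$. Symmetry of $\mu$ and (3) give

$$\int f(z/2)\,d\mu'\le10\int f\,d\mu\le\int f(10z)\,d\mu.$$

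Therefore $\mu'\preceq20\cdot\mu$. ∎

### C. The lower bound in Theorem 1(iii)

Choose $\beta>1$ with $2/(\beta+1)<\kappa$. Let $p$ be the orthogonally invariant law on the unit ball with

$$P(r):=\mathbb P(\|w\|\ge r)=\exp\big(1-(1-r)^{-\beta}\big),\qquad0\le r<1.$$

Let $\nu$ satisfy (2) with $\varepsilon$ small. Put $t_0=\varepsilon^{2/(\beta+1)}$, and take $r\in[1-t_0,1-t_0/2]$. Then

$$P(r+2\varepsilon)\le e^{-\beta/\varepsilon}P(r+\varepsilon).$$

Fix a unit vector $\theta$. Restricting to $\|w\|\ge r+\varepsilon$ and $\langle\theta,w\rangle\ge(1-\varepsilon/2)\|w\|$ gives

$$\int(\langle\theta,z\rangle-r)_+\,d\nu\ge\mathbb E(\langle\theta,w\rangle-r)_+\ge c_n\varepsilon^{(n+1)/2}P(r+\varepsilon).$$

Atoms of norm at least $r+4\varepsilon$ contribute at most

$$4\int(\|z\|-r-3\varepsilon)_+\,d\nu\le4\,\mathbb E\big((1+\varepsilon)\|w\|-r-3\varepsilon\big)_+\le4P(r+2\varepsilon).$$

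For small $\varepsilon$, this is less than the preceding lower bound. So for every $\theta$ there is an atom $z$ with $\langle\theta,z\rangle>r$ and $\|z\|<r+4\varepsilon$.

One atom serves a spherical cap of measure at most $C_n\varepsilon^{(n-1)/2}$. The shell $\{r<\|z\|<r+4\varepsilon\}$ therefore contains at least $c_n\varepsilon^{-(n-1)/2}$ atoms. There are $\lfloor t_0/(8\varepsilon)\rfloor$ disjoint shells of this form, so

$$M(p,\varepsilon)\ge c_n\,\varepsilon^{-(n+1)/2+2/(\beta+1)}.$$

This exceeds $\varepsilon^{-(n+1)/2+\kappa}$ for all small $\varepsilon$. ∎
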